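# Look Back Without Regret: Learning in Adversarial Worlds with an Unknown Counterfactual World Model

Claude

*Autonomous unpublished manuscript*

## Abstract

A counterfactual world model (CWM) edits an observed transition into the one that another action would have produced. Its promise is that an agent can act well without modeling the randomness of its world. We prove this for worlds whose randomness has no fixed distribution at all. In each of $T$ episodes, an adversary chooses a new Markov decision process of horizon $n$, and the agent sees one trajectory. The episodes share only one thing: an unknown member of a finite class $\Omega$ of CWMs is exact on all of them. If the processes on which it is exact have coverability at most $C$, the agent can achieve regret $\tilde O\big(n^4\sqrt{CT\log(|\Omega||\Pi|)}\big)$ against any finite class $\Pi$ of Markov policies. It needs no paired data or resets and need not identify the CWM. The bound is free of the number of states, and is optimal in $C$, $T$ and the class sizes up to logarithmic factors. Without a CWM, the regret is known to be exponential in $n$. The proof rests on a nearly free way of changing policies in mid-episode, and we show that agents that never do so can need on the order of $2^{\sqrt n}$ episodes. The guarantee is statistical, not computational.

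## 1 Introduction

A ferry pilot crosses the same strait every morning. The currents never repeat, and those met late in a crossing depend on those met early in ways that nobody can forecast. What stays the same is how the boat responds. A pilot who knew the response could read each current off the boat's drift and work out afterwards how any other course would have gone. A new pilot knows neither the currents nor the response, cannot sail the same morning twice, and can blame each surprise on either.

Kim et al. (2026) call such a response a **counterfactual world model** and propose it as a way to act in worlds too big to predict (Javed and Sutton, 2024). They show that a CWM from a finite class can be learned at a rate independent of the noise distribution, given pairs of transitions that share their noise. Without pairs, they fit an ordinary world model and invert it. Their guarantees concern prediction errors and gradient estimates under independent noise, and they leave persistent noise open. The question behind their proposal therefore remains: *can an agent that has only its own trajectories learn to act at a cost that depends on the class of CWMs, and not on the law of the noise?*

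There are reasons for doubt. Adversarial transitions generally force regret exponential in the horizon (Tian et al., 2021; Liu et al., 2022). Unpaired data need not identify the CWM. A wrong CWM may also reveal itself only through correlations with noise that arrives much later.

We answer the question positively, under a standard condition on exploration. Our contributions are:

- We show that every exact CWM splits the noise into a decodable part with an arbitrary law and a hidden part with a fixed law (Proposition 1).
- We prove square-root regret for an arbitrary finite class of CWMs, when the decodable noise is adversarial and arbitrarily dependent across steps (Theorem 1).
- We show that the rate is optimal up to logarithmic and horizon factors, and that following a single policy of the class in each episode can be superpolynomially worse (Propositions 3 and 4).

To our knowledge, Theorem 1 is the first square-root regret bound with polynomial dependence on the horizon for a general class of unknown mechanisms driven by adversarial noise.

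## 2 Background

**Setup.** States are split into finite layers $X_0=\{x_0\},X_1,\dots,X_n$ with $n\ge2$, and $A$ is a finite set of actions. A Markov decision process (MDP) is a kernel $p(x'|x,a)$ from each layer to the next. The reward $r(x,a,x')\ge0$ is known and sums to at most one along every trajectory. An unknown reward can be recorded in the next state.

Policies may be randomized and history-dependent unless they are called Markov, and $J(p,\pi)$ is the expected return. The *coverability* of $p$ (Xie et al., 2023) is

$$\operatorname{cov}(p)=\max_{i<n}\sum_{x\in X_i,\,a\in A}\ \max_\pi\ \Pr\nolimits_{p,\pi}(x_i=x,\ a_i=a).$$

We write $\lesssim$ for inequality up to a universal constant.

**Counterfactual world models.** A CWM is a kernel $q(x'|x,a,o)$, where $o=(\hat x,\hat a,\hat x')$ is a factual transition from the layer of $x$. We call $q$ *exact* on $p$ if editing a transition of $p$ yields a transition of $p$:

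$$\sum_{\hat x'}p(\hat x'|\hat x,\hat a)\,q(x'|x,a,\hat x,\hat a,\hat x')=p(x'|x,a)\qquad\text{for all }x,a,x',\hat x,\hat a.\tag{1}$$

The counterfactuals of any structural causal model consistent with $p$ are exact. One CWM can be exact on many MDPs, as the second and third examples show.

- An ordinary world model, which ignores $o$, is exact on a single MDP.
- Suppose $x'=f(x,a,v)$ with $f(x,a,\cdot)$ injective. Decoding $v$ from $o$ and reapplying $f$ is exact for every law of $v$. The coverability is at most $|A|$ times the largest number of states reachable at one step under one fixed noise sequence. An uncontrollable background of any size thus costs nothing.
- The noise may also have a hidden part whose law given $v$ is fixed, as in Kim et al. (2026).

Exactness does not make a CWM identifiable. If $x'=v+b(a)$ modulo $m$ and $v$ is uniform, every shift $b$ gives an exact CWM of the same MDP.

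**Protocol.** The learner knows a finite class $\{q_\omega:\omega\in\Omega\}$ of CWMs, a finite class $\Pi$ of at least two Markov policies, a number $C\ge1$, and $T\ge2$. In episode $t$, an adversary picks an MDP $p_t$, possibly at random and as a function of earlier trajectories. The learner runs a policy $\beta_t$ and observes only the resulting trajectory. Its regret is

$$\mathrm{Reg}_T=\max_{\pi\in\Pi}\ \mathbb E\sum_{t=1}^T\big[J(p_t,\pi)-J(p_t,\beta_t)\big].$$

**Assumption 1.** For some unknown $\omega_*\in\Omega$, the CWM $q_{\omega_*}$ is exact on $p_1,\dots,p_T$, and every MDP on which it is exact has coverability at most $C$.

The learner can discard each CWM that is exact on no MDP, or on one with coverability above $C$. We assume that this has been done.

## 3 Methods

We describe the environments that a CWM allows, state the regret bound, and then construct the exploration policy behind it. Proofs are in Appendix A.

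### 3.1 Exact CWMs and decodable noise

Condition (1) mentions no noise variable, but it forces one to exist.

> **Proposition 1.** Let $q$ be exact on at least one MDP. For each step $i$ there are a finite set $U_i$, a decoder $g(x,a,x')\in U_i$, and a kernel $K(x'|x,a,v)$ supported on $\{x':g(x,a,x')=v\}$, such that:
>
> (i) Every MDP on which $q$ is exact has the form $p(x'|x,a)=\sum_{v}\nu_i(v)K(x'|x,a,v)$ at step $i$, for some distribution $\nu_i$ on $U_i$.
>
> (ii) For every sequence $v=(v_0,\dots,v_{n-1})$, $q$ is exact on the MDP $K_v$ that uses $K(\cdot|\cdot,\cdot,v_i)$ at step $i$.

A proof is in Appendix A.2. The adversary thus effectively chooses a noise sequence.

A **world** is a pair $M=(\omega,\nu)$, where $\nu$ is any joint law of the noise sequence of $q_\omega$. In this world, an episode draws $v\sim\nu$ and runs $K_v$, so the observed process need not be Markov. The **node** of a history in $M$ consists of its last state and the noise decoded from it. Histories with the same node have the same future in $M$, although different CWMs group histories into different nodes.

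### 3.2 Square-root regret

> **Theorem 1.** There is a learner such that, against every adversary satisfying Assumption 1,
> $$\mathrm{Reg}_T\ \lesssim\ n^4\log^2(nCT)\,\sqrt{C\,T\log(|\Omega||\Pi|)}.$$

A proof is in Appendix A.4. Neither the number of states nor the number of noise values appears. In particular, the theorem covers a fixed world with persistent noise.

> **Corollary 1.** Suppose that episodes are drawn independently from one world $(\omega_*,\nu)$, with $\nu$ arbitrary. Then $\tilde O(n^8C\log(|\Omega||\Pi|)/\varepsilon^2)$ unpaired trajectories suffice to find a policy whose expected return is at least that of the best member of $\Pi$, minus $\varepsilon$.

The bound also tolerates model error. We write $\mathsf H(P,Q)=\|\sqrt P-\sqrt Q\|_2$ for the Hellinger distance.

> **Corollary 2.** Suppose instead that each $p_t$ has a companion $\tilde p_t$, such that the companions satisfy Assumption 1 and, under every policy, the trajectory laws of $p_t$ and $\tilde p_t$ are within Hellinger distance $\delta$. Then some learner attains the bound of Theorem 1 with an additional term $O\big(n^4\log^2(nCT)\sqrt C\,\delta T\big)$.

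### 3.3 Changing policies in mid-episode

By a standard minimax argument, it suffices to handle one episode under a prior. Let $\mu$ be a distribution with full support on finitely many hypotheses $\phi$. Each hypothesis names a world $M_\phi$ and a policy $\pi_\phi\in\Pi$. Write $J_\phi$ for the expected return in $M_\phi$, and let $\phi,\phi',\phi''$ be independent draws from $\mu$.

> **Proposition 2.** There is a policy $\beta$ such that, with $P_\phi$ its trajectory law in $M_\phi$ and $I=\mathbb E\,\mathsf H^2(P_\phi,P_{\phi'})$,
> $$\mathbb E\big[J_\phi(\pi_\phi)-J_\phi(\beta)\big]\ \lesssim\ n^4\log^2(nCT)\sqrt{C\,I}+1/T.$$

A proof is in Appendix A.3. In words, the agent loses reward only to the extent that it learns which hypothesis is true.

**Idea.** Take two histories with the same node in a world $M'$. A rival world $M$ says that the noise it will decode next does not depend on what the agent does. Suppose that the agent continues with the *same* policy after both histories, and that the two worlds predict the same data. Then $M$ must predict the same future noise after both. We can therefore replace, one step at a time, a prefix that the agent never tries by one that it often tries. Coverability ensures that such prefixes exist.

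The difficulty is to find the common continuation. A fixed default policy would serve, but it forfeits reward. We need a continuation that is nearly optimal and nearly constant on each node, without knowing whose nodes matter. We use regularized best responses, at the lowest temperature at which the hypotheses agree.

**The policy.** Let $\rho$ be the law of $\pi_\phi$, and put $D=CT$ and $B=n\log D\ge1$. For a history $h$ of length $j\in\{1,\dots,n-1\}$ and a distribution $\kappa$ on $\Pi$, let $V_\phi(h,\kappa)$ be the expected remaining reward in $M_\phi$ of a policy drawn from $\kappa$. Define

$$\mathcal K_j=\{\kappa:\kappa\le D^j\rho\},\qquad \kappa^\phi_{h,\lambda}=\arg\max_{\kappa\in\mathcal K_j}\big[V_\phi(h,\kappa)-\lambda\,\mathsf{KL}(\kappa\|\rho)\big],\qquad \bar\kappa_{h,\lambda}=\mathbb E\,\kappa^\phi_{h,\lambda}.$$

The maximizer is unique and depends on $h$ only through its node in $M_\phi$. The gain that the hypotheses claim from following their own advice is

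$$\Gamma(h,\lambda)=\mathbb E\big[V_\phi(h,\kappa^\phi_{h,\lambda})-V_\phi(h,\bar\kappa_{h,\lambda})\big]\le1.$$

Consider the temperatures $16n,8n,4n,\dots$, down to the first value $\lambda_{\min}\le1/(BT)$. There are $L\lesssim\log(nCT)$ of them. Let $\lambda(h)$ be the smallest with $\Gamma(h,\lambda)\le\lambda/(16n)$, and set

$$\kappa_h=\tfrac12\bar\kappa_{h,\lambda(h)}+\tfrac12\bar\kappa_{h,\lambda(h)/2}.$$

The policy $\beta$ starts with a member of $\Pi$ drawn from $\rho$. At each step $j\ge1$, with probability $1/n$, it replaces its current member by a draw from $\kappa_{h_j}$, where $h_j$ is the history so far. It always acts according to its current member.

The first half of $\kappa_h$ supplies the common continuation. The second half tests the hypotheses where they disagree, and the information gained there pays for the regularization.

## 4 Related Work

**Counterfactual reinforcement learning.** Buesing et al. (2019), Mesnard et al. (2021) and Kim et al. (2026) reuse observed noise to evaluate other actions. Sinclair et al. (2023) and Maran et al. (2026) assume observed exogenous inputs and a known mechanism. Here the mechanism is unknown, so the noise is unknown too. Testing a counterfactual model by whether its decoded noise depends on the action goes back to Robins and Tsiatis (1991).

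**Adversarial transitions.** Square-root regret is possible when the adversary's transitions (Abbasi-Yadkori et al., 2013) or its policy (Liu et al., 2022) are revealed after each episode. With only a trajectory, the general bounds are exponential in the horizon (Tian et al., 2021; Wang et al., 2026). Recent positive results are exponential in the number of adversarial steps (Schlisselberg et al., 2026), or pay for the total deviation from one MDP (Jin et al., 2023). In Theorem 1, every step of every episode may change substantially. Nonstochastic control (Hazan et al., 2020) treats adversarial noise with an unknown linear mechanism.

**Partial observability.** Switching to a test continuation is the basis of learning predictive state representations (Chen, Bai and Mei, 2023; Liu et al., 2023), and it inspired our argument. Those results assume a stationary process of low rank from a class of bounded complexity, whereas our noise law is unrestricted. There the cost of testing can force regret $T^{2/3}$ (Chen, Wang et al., 2023). Our policy avoids this cost.

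**Information and regret.** Deriving Theorem 1 from Proposition 2 follows Russo and Van Roy (2016), Bubeck et al. (2015) and Foster et al. (2022). Measuring information only about a fixed model component and the comparator is due to Liu, Wei and Zimmert (2025), who apply it to fixed transitions with adversarial rewards. The decoupling step in Lemma 2 is the usual use of coverability. The new ingredients are the policy $\beta$ and the resampling argument of that lemma.

## 5 Lower bounds

We examine three ways in which Theorem 1 might be improved.

**Q1. Can the CWM be dropped?** No. With adversarial transitions, the regret can be of order $\min\{T,\sqrt{2^nT}\}$ even with a constant number of states per step (Tian et al., 2021). In such problems $C=O(1)$ and $\log|\Pi|=O(n)$.

**Q2. Is the rate optimal?** It is, up to logarithmic and horizon factors, by a standard contextual bandit construction (cf. Agarwal et al., 2012).

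> **Proposition 3.** For integers $C\ge2$ and $m\ge1$, and every multiple $T\ge mC$ of $m$, there is a problem with $n=2$ and $|\Omega|=|\Pi|=C^m$ in which every learner has worst-case regret $\gtrsim\sqrt{CT\log(|\Omega||\Pi|)/\log C}$.

A proof is in Appendix A.5.

**Q3. Would it suffice to choose one policy per episode?** No, however the choice is made.

> **Proposition 4.** Let $m$ be a power of two with $m\ge2$, and let $n=m^2$. There is a problem with $C\le240$ and $|\Omega|=|\Pi|=2^m$ in which every learner that follows a single member of $\Pi$ throughout each episode has worst-case regret at least $\frac12\min\{T,2^{m-1}\}$. This holds even for independent episodes with a known noise law.

A proof is in Appendix A.6. On the same problem, Theorem 1 gives regret $\mathrm{poly}(n,\log T)\sqrt T$.

## 6 Conclusion

An unknown counterfactual world model is enough structure for square-root regret, even when the noise is chosen by an adversary and persists through the episode. The agent pays for the class of CWMs, the class of policies and coverability, and nothing for the law of the noise.

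The result has limits. Our learner is the solution of a large finite game, and we claim no computational efficiency. Persistent variables must act through noise that the true CWM decodes, and the adversary cannot react within an episode. We have not optimized the power of $n$. Efficient learners for special classes of CWMs remain to be found.

## A Theoretical results

### A.1 Notation and basic facts

A history of length $j$ is $h=(x_0,a_0,\dots,x_j)$. It is *complete* if $j=n$, and $h_i$ is its prefix of length $i$. A suffix is $s=(x_j,a_j,\dots,x_n)$, and $hs$ is the concatenation.

For a policy $\pi$, let $\pi(h)$ be the probability that it chooses the actions of $h$ when shown the states of $h$. Define $\pi(s|h)$ likewise, written $\pi(s)$ if $\pi$ is Markov. For a distribution $\kappa$ on $\Pi$, put $\kappa(s)=\sum_\pi\kappa(\pi)\pi(s)$.

Fix a world $M=(\omega,\nu)$, with decoder and kernel from Proposition 1. Let $v(h)$ be the noise decoded from $h$, and let $K(h)$ be the product of $K(x_{i+1}|x_i,a_i,v_i(h))$ over its transitions. Define $v(s)$ and $K(s)$ likewise. Under $\pi$, the history $h$ has probability $\pi(h)M(h)$, where

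$$M(h)=\nu(v(h))\,K(h),\qquad M(s|h)=\nu(v(s)\,|\,v(h))\,K(s).\tag{2}$$

Here $\nu$ of a prefix is its marginal probability, and conditional laws given null prefixes are fixed arbitrarily. Thus $M(s|h)$ is defined for every $h$ and depends only on the node $z$ of $h$. We also write it as $M(s|z)$.

In the MDP with a fixed noise suffix $u$, every possible suffix decodes to $u$. Hence, for every $\pi$, $h$ and $u$,

$$\sum_{s:\,v(s)=u}\pi(s|h)\,K(s)=1.\tag{3}$$

Let $c(z)$ be the largest probability with which any policy reaches the node $z$. For $z=(v_{<j},x)$, it is $\nu(v_{<j})$ times the largest probability of reaching $x$ in $K_v$. By Proposition 1(ii), for each $j<n$,

$$|A|\sum_{z\text{ at step }j}c(z)\le C.\tag{4}$$

We use the standard inequalities $\mathsf{TV}\le\mathsf H$ and $\mathsf H^2\le\mathsf{KL}$.

### A.2 Proof of Proposition 1

The argument is the classical one for equivalent experiments (Blackwell, 1953).

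Fix a step. The kernels at this step that satisfy (1) form a nonempty polytope. Let $p^1,\dots,p^m$ be its vertices and $\bar p$ their average. When $\bar p(x'|x,a)>0$, define the posterior vector

$$g(x,a,x')=\Big(\frac{p^k(x'|x,a)}{m\,\bar p(x'|x,a)}\Big)_{k\le m}.$$

Fix $(\hat x,\hat a)$ and $(x,a)$. Draw $k$ uniformly, then $\hat x'\sim p^k(\cdot|\hat x,\hat a)$, and then $x'\sim q(\cdot|x,a,\hat x,\hat a,\hat x')$. By (1), $x'\sim p^k(\cdot|x,a)$ given $k$. So $\hat G=g(\hat x,\hat a,\hat x')$ and $G=g(x,a,x')$ are the posteriors of $k$ given $\hat x'$ and given $x'$, respectively.

Since $k$ and $x'$ are independent given $\hat x'$, we have $G=\mathbb E[\hat G|x']$. Therefore

$$\mathbb E\|\hat G-G\|^2=\mathbb E\|\hat G\|^2-\mathbb E\|G\|^2.$$

Exchanging the two state-action pairs negates the right side, while the left side remains nonnegative. Both sides thus vanish, and $G=\hat G$ almost surely.

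In particular, the law $\bar\nu$ of $G$ does not depend on $(x,a)$. Let $U_i$ be its support, and let $K(\cdot|x,a,v)$ be $\bar p(\cdot|x,a)$ conditioned on $g=v$. On transitions of $\bar p$-probability zero, let $g$ take any value in $U_i$.

Then $p^k(x'|x,a)=\sum_v m\,v_k\,\bar\nu(v)K(x'|x,a,v)$. This proves (i) for the vertices, and hence for the polytope. For (ii), condition the pair $(\hat x',x')$ on the event $\hat G=G=v$. Its marginals become $K(\cdot|\hat x,\hat a,v)$ and $K(\cdot|x,a,v)$, and $x'$ is still drawn from $q$ given $\hat x'$. ∎

### A.3 Proof of Proposition 2

Say that $\phi$ *agrees* at a history $h$ of length between $1$ and $n-1$ if

$$\mathsf{TV}\big(\kappa^\phi_{h,\lambda(h)},\ \bar\kappa_{h,\lambda(h)}\big)\le\tfrac14.$$

Call $\phi$ a *witness* of a complete history $h$ if it agrees at $h_1,\dots,h_{n-1}$. Write $\Gamma(h)=\Gamma(h,\lambda(h)/2)$.

We also need the policies that single hypotheses recommend. Let $\sigma^0_\phi=\pi_\phi$. For $1\le j<n$, let $\sigma^j_\phi$ follow $\beta$ until it sees $h_j$, and then follow a draw from $\kappa^\phi_{h_j,\lambda(h_j)/2}$ to the end.

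> **Lemma 1.**
>
> (a) The witnesses of any complete history have $\mu$-mass at least $1/2$.
>
> (b) $\lambda(h)\le\lambda_{\min}+32n\,\Gamma(h)$.
>
> (c) $\beta(h)\,\bar\kappa_{h,\lambda(h)}(s)\le2en\,\beta(hs)$ for every history $h$ of length between $1$ and $n-1$ and every suffix $s$. Also, $\mathbb E\,\sigma_\phi^j(h)\le2en\,\beta(h)$ for all $j$ and all histories $h$.

*Proof.* The set $\mathcal K_j$ is convex, so it contains $\bar\kappa_{h,\lambda}$. Compare the objective at $\kappa^\phi_{h,\lambda}$ with its value at $\bar\kappa_{h,\lambda}$, and average over $\phi$. This gives

$$\Gamma(h,\lambda)\ge\lambda\Big(\mathbb E\,\mathsf{KL}(\kappa^\phi_{h,\lambda}\|\rho)-\mathsf{KL}(\bar\kappa_{h,\lambda}\|\rho)\Big)=\lambda\,\mathbb E\,\mathsf{KL}(\kappa^\phi_{h,\lambda}\|\bar\kappa_{h,\lambda})\ge0.$$

At $\lambda(h)$, the expected divergence is thus at most $1/(16n)$. By Pinsker's inequality, disagreement requires a divergence above $1/8$. By Markov's inequality, it has probability at most $1/(2n)$. A union bound gives (a).

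If $\lambda(h)>\lambda_{\min}$, the temperature $\lambda(h)/2$ failed the test, so $\Gamma(h)>\lambda(h)/(32n)$. Together with $\Gamma(h)\ge0$, this gives (b).

For (c), $\beta$ redraws at a given step from a given half of $\kappa_h$ with probability $1/(2n)$. After that draw, or after the initial one, it never redraws again with probability at least $(1-1/n)^{n-1}\ge1/e$. This proves both claims for complete histories. Summing over later actions gives the second claim for prefixes. ∎

The next lemma is the core of the proof. It shows that worlds which $\beta$ cannot tell apart also agree on the recommended policies. This holds although $\beta$ may follow any one of those policies with only a tiny probability.

> **Lemma 2.** Let $(\sigma_\phi)$ be policies with $\mathbb E\,\sigma_\phi(h)\le2en\,\beta(h)$ for all $h$. Then
> $$\mathbb E\,\mathsf{TV}\big(\sigma_\phi M_\phi,\ \sigma_\phi M_{\phi'}\big)\ \le\ \Xi:=100\,n^2(L+1)\sqrt{C\,I}.$$

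*Proof.* The left side equals $\mathbb E\sum_h\sigma_\phi(h)\,(M_{\phi'}(h)-M_\phi(h))_+$, summed over complete histories.

**Step 1: restrict to witnesses.** For each $h$,

$$(M_{\phi'}(h)-M_\phi(h))_+\le(M_{\phi''}(h)-M_\phi(h))_++|M_{\phi'}(h)-M_{\phi''}(h)|.$$

Average over $\phi''$ conditioned on being a witness of $h$, and use Lemma 1(a). After multiplying by $\sigma_\phi(h)$, summing and averaging, the last term contributes at most

$$2\cdot2en\cdot\mathbb E\|P_{\phi'}-P_{\phi''}\|_1\le8en\sqrt I.$$

Rename $\phi''$ as $\phi'$ in the remaining term. Write $M=M_\phi$, $M'=M_{\phi'}$, $\sigma=\sigma_\phi$ and $\Lambda=M/M'$. Let $h^*$ be a trajectory of $\sigma$ in $M'$, and let $W$ be the event that $\phi'$ is a witness of $h^*$. Since $(1-\Lambda)_+\le2|1-\sqrt\Lambda|$, the left side of the lemma is at most

$$8en\sqrt I+4\,\mathbb E\Big[\mathbf 1_W\,\big|1-\sqrt{\Lambda(h^*)}\big|\Big].\tag{5}$$

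In Steps 2–4, $\phi$ and $\phi'$ are fixed. **Nodes and $c(\cdot)$ refer to $M'$, whereas $v$, $K$ and $\nu$ refer to $M$.**

**Step 2: resample the prefixes.** The *type* of a history $h$ of length between $1$ and $n-1$ is $\lambda(h)$ if $\phi'$ agrees at $h$, and $\bot$ otherwise. Histories of length $0$ or $n$ have a fixed dummy type. The *class* of a history $h$ of length $j\ge1$ is

$$\xi=\big(\text{node }z\text{ of }h_{j-1},\ a_{j-1},\ x_j,\ \text{type of }h_{j-1},\ \text{type of }h\big).$$

The class determines the node of $h$. Put $c(\xi)=c(z)\,M'(x_j|z,a_{j-1})$, where the last factor is the one-step transition probability in $M'$. Every policy reaches $\xi$ with probability at most $c(\xi)$. By (4), the classes of each length satisfy

$$\sum_\xi c(\xi)\le C(L+1)^2.\tag{6}$$

Let $P(\xi)$ be the probability of $\xi$ under $\beta$ in $M'$, and define the weight $w(\xi)=c(\xi)/P(\xi)$. Classes and weights do not depend on $\phi$.

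Let $\xi_j$ be the class of $h^*_j$, and let $s_j$ be the suffix of $h^*$ from step $j$. We have $P(\xi_j)>0$, by the hypothesis on $\sigma_\phi$ and the full support of $\mu$. Given $h^*$, draw independently for $j=1,\dots,n$ a history $y_j$ of length $j$, from the law $\beta M'$ conditioned on the class $\xi_j$. For $j<n$, let $\bar y_j$ be the prefix of length $j$ of $y_{j+1}$. By construction:

- $y_1s_1=h^*$;
- $y_{j+1}s_{j+1}=\bar y_js_j$;
- $y_j$ and $\bar y_j$ have the same node and the same type as $h^*_j$.

All these trajectories have $M'>0$ by (2). The triangle inequality gives

$$\big|1-\sqrt{\Lambda(h^*)}\big|\le\big|1-\sqrt{\Lambda(y_n)}\big|+\sum_{j=1}^{n-1}\Big|\sqrt{\Lambda(y_js_j)}-\sqrt{\Lambda(\bar y_js_j)}\Big|.\tag{7}$$

**Step 3: compare two prefixes.** Let $y$ have length $j\in\{1,\dots,n-1\}$, node $z$ and $M'(y)>0$. For a noise suffix $u$ and $\pi\in\Pi$, define

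$$t_y(u)=\sum_{s:\,v(s)=u}\frac{\pi(s)\,M(ys)}{M'(y)},\qquad Q_{z,\pi}(u)=\sum_{s:\,v(s)=u}\pi(s)\,M'(s|z).$$

By (2) and (3), $t_y(u)=\nu(v(y),u)K(y)/M'(y)$. So $t_y$ does not depend on $\pi$, while $Q_{z,\pi}$ does not depend on the choice of $y$ in $z$. Moreover,

$$\Lambda(ys)=t_y(v(s))\,\frac{K(s)}{M'(s|z)}.\tag{8}$$

Define

$$d_y(u)=\sum_\pi\bar\kappa_{y,\lambda(y)}(\pi)\Big(\sqrt{t_y(u)}-\sqrt{Q_{z,\pi}(u)}\Big)^2,\qquad R(y,s)=d_y(v(s))\,\frac{K(s)}{M'(s|z)}.$$

The Cauchy–Schwarz inequality gives $\big(\sqrt{\sum a_k}-\sqrt{\sum b_k}\big)^2\le\sum(\sqrt{a_k}-\sqrt{b_k})^2$. Hence

$$M'(y)\sum_ud_y(u)\le\sum_s\bar\kappa_{y,\lambda(y)}(s)\Big(\sqrt{M(ys)}-\sqrt{M'(ys)}\Big)^2.$$

With Lemma 1(c) and $H^2=\mathsf H^2(P_\phi,P_{\phi'})$, the histories of each length $j$ satisfy

$$\sum_y\beta(y)\,M'(y)\sum_ud_y(u)\le2en\,H^2.\tag{9}$$

Now let $y$ and $\bar y$ have the same node and the same type $\lambda\ne\bot$. Then $\kappa^{\phi'}_{y,\lambda}=\kappa^{\phi'}_{\bar y,\lambda}$, and both $\bar\kappa_{y,\lambda}$ and $\bar\kappa_{\bar y,\lambda}$ are within total variation $1/4$ of this distribution. So their pointwise minimum has mass at least $1/2$. For every $\pi$,

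$$(\sqrt{t_y}-\sqrt{t_{\bar y}})^2\le2(\sqrt{t_y}-\sqrt{Q_{z,\pi}})^2+2(\sqrt{t_{\bar y}}-\sqrt{Q_{z,\pi}})^2.$$

Summing against the pointwise minimum gives $(\sqrt{t_y}-\sqrt{t_{\bar y}})^2\le4(d_y+d_{\bar y})$ at every $u$. By (8), on the event $W$, the $j$-th term of the sum in (7) is at most

$$2\sqrt{R(y_j,s_j)}+2\sqrt{R(\bar y_j,s_j)}.\tag{10}$$

**Step 4: change the measure.** We claim that

$$\mathbb E\,\frac{R(y_j,s_j)}{w(\xi_j)}\le2enH^2,\qquad\mathbb E\,\frac{R(\bar y_j,s_j)}{w(\xi_{j+1})}\le2enH^2,\qquad\mathbb E\,\frac{\big(1-\sqrt{\Lambda(y_n)}\big)^2}{w(\xi_n)}\le H^2.\tag{11}$$

Fix any $y$ with $M'(y)>0$ in the node $z$ of $h_j^*$. Given $h^*_j$ and $a^*_j$, the suffix $s_j$ has law $\sigma(s|h^*_j,a^*_j)\,M'(s|z)$. The second factor cancels the denominator of $R$. Applying (3) to the policy that takes $a_j^*$ and then follows $\sigma$ gives

$$\mathbb E\big[R(y,s_j)\,\big|\,h^*_j,a^*_j\big]\le\sum_ud_y(u).\tag{12}$$

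For the first claim, take $y$ in the class $\xi_j$. Then

$$\frac{\Pr(y_j=y\,|\,h^*)}{w(\xi_j)}=\frac{\beta(y)M'(y)}{c(\xi_j)},$$

which depends on $h^*$ only through $\xi_j$. Each class $\xi$ is reached with probability at most $c(\xi)$. So (12) bounds the expectation by the left side of (9). The third claim follows in the same way, with the bound $\sum_y\beta(y)M'(y)(1-\sqrt{\Lambda(y)})^2\le H^2$.

For the second claim, let $a=a_j^*$ and $x'=x^*_{j+1}$. The prefix $\bar y_j$ lies in $z$, and for $y$ in $z$,

$$\frac{\Pr(\bar y_j=y\,|\,h^*)}{w(\xi_{j+1})}\le\frac{\beta(y)\,\beta(a|y)\,M'(y)\,M'(x'|z,a)}{c(\xi_{j+1})}=\frac{\beta(y)\,\beta(a|y)\,M'(y)}{c(z)}.$$

The right side depends on $h^*$ only through $(z,a)$, so (12) applies. The pair $(z,a)$ is reached with probability at most $c(z)$. Summing over $z$, $a$ and $y$ again gives the left side of (9). This proves (11).

**Step 5: average over hypotheses.** For fixed $\phi'$, the hypothesis on $\sigma_\phi$ shows that a class $\xi$ has probability at most $2en\,P(\xi)$ on average over $\phi$. So (6) gives $\mathbb E\,w(\xi_j)\le2en\,C(L+1)^2$ for every $j$.

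Apply the Cauchy–Schwarz inequality over $\phi$, $\phi'$, $h^*$ and the resampled prefixes, using (11). Each of $\sqrt{R(y_j,s_j)}$, $\sqrt{R(\bar y_j,s_j)}$ and $|1-\sqrt{\Lambda(y_n)}|$ then has expectation at most $2en(L+1)\sqrt{CI}$. By (7) and (10), their coefficients sum to at most $4n$. Therefore (5) is at most

$$8en\sqrt I+32e\,n^2(L+1)\sqrt{CI}\le\Xi.\qquad∎$$

It remains to bound the cost of redrawing. Define $V^*_\phi(h)=\max_{\kappa\in\mathcal K_j}V_\phi(h,\kappa)$ for $h$ of length $j$.

> **Lemma 3.** For every $\phi$,
> $$J_\phi(\rho)-J_\phi(\beta)\le\frac1T+\frac1n\sum_{j=1}^{n-1}\mathbb E_{h\sim P_\phi}\big[V_\phi^*(h_j)-V_\phi(h_j,\kappa_{h_j})\big].$$

*Proof.* Work in $M_\phi$, and let $\pi^j$ be the member that $\beta$ uses at step $j$. Telescoping gives

$$J_\phi(\rho)-J_\phi(\beta)=\sum_{j=1}^{n-1}\mathbb E\big[V_\phi(h_j,\pi^{j-1})-V_\phi(h_j,\pi^j)\big]=\frac1n\sum_{j=1}^{n-1}\mathbb E\big[V_\phi(h_j,\pi^{j-1})-V_\phi(h_j,\kappa_{h_j})\big].$$

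It suffices to show that $\mathbb E\,V_\phi(h_j,\pi^{j-1})\le\mathbb E\,V_\phi^*(h_j)+1/T$.

Condition on the last step $i\le j-1$ at which a member was drawn. This step is determined by independent coins. Whatever the history, the draw equals $\pi$ with probability at most $D^i\rho(\pi)$. The policy that follows $\beta$ until step $i$ and $\pi$ afterwards reaches a node $z$ with probability at most $c(z)$. Hence

$$\Pr(\pi^{j-1}=\pi,\ h_j\text{ has node }z)\le D^{j-1}\rho(\pi)\,c(z).$$

If $z$ has probability at least $c(z)/D$, the law of $\pi^{j-1}$ given $z$ therefore belongs to $\mathcal K_j$. Since $V_\phi$ depends on $h_j$ only through $z$, the value of this law is at most $V_\phi^*$. By (4), the other nodes have total probability at most $C/D=1/T$. ∎

*Proof of Proposition 2.* Let $\bar P=\mathbb E\,P_\phi$. By convexity, $\mathbb E\,\mathsf{TV}(P_\phi,\bar P)\le\sqrt I$. So for functions $f_\phi$ with values in $[0,1]$,

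$$\big|\mathbb E_\phi\mathbb E_{P_\phi}f_\phi-\mathbb E_\phi\mathbb E_{\bar P}f_\phi\big|\le\sqrt I\le\Xi.\tag{13}$$

By Lemma 1(c), Lemma 2 applies to each family $(\sigma^j_\phi)$. For $j=0$ it gives

$$\mathbb E\big[J_\phi(\pi_\phi)-J_\phi(\rho)\big]=\mathbb E\big[J_\phi(\pi_\phi)-J_{\phi'}(\pi_\phi)\big]\le\Xi.\tag{14}$$

For $j\ge1$, abbreviate $\kappa^\phi=\kappa^\phi_{h_j,\lambda(h_j)/2}$. Then

$$\mathbb E_{\bar P}\,\Gamma(h_j)=\mathbb E_{\phi,\phi'}\,\mathbb E_{\bar P}\big[V_\phi(h_j,\kappa^\phi)-V_{\phi'}(h_j,\kappa^\phi)\big].$$

Use (13) to replace $\bar P$ by $P_\phi$ in the first term and by $P_{\phi'}$ in the second. The two terms become the expected reward of $\sigma^j_\phi$ from step $j$ on, in $M_\phi$ and in $M_{\phi'}$. Lemma 2 bounds their difference, so

$$\mathbb E_{\bar P}\,\Gamma(h_j)\le3\,\Xi.\tag{15}$$

Every $\kappa\in\mathcal K_j$ has $\mathsf{KL}(\kappa\|\rho)\le B$. Hence $V_\phi(h,\kappa^\phi_{h,\lambda})\ge V^*_\phi(h)-\lambda B$, and

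$$\mathbb E_\phi\big[V_\phi^*(h)-V_\phi(h,\bar\kappa_{h,\lambda})\big]\le\lambda B+\Gamma(h,\lambda).$$

Average this over the two temperatures in $\kappa_h$. Using $\Gamma(h,\lambda(h))\le\lambda(h)/(16n)$ and then Lemma 1(b),

$$\mathbb E_\phi\big[V_\phi^*(h)-V_\phi(h,\kappa_h)\big]\le2B\lambda(h)+\Gamma(h)\le\frac2T+65\,nB\,\Gamma(h).$$

The bracket lies in $[0,1]$ because $\kappa_h\in\mathcal K_j$, so (13) applies to it. Combining Lemma 3 with (13), (14) and (15) gives

$$\mathbb E\big[J_\phi(\pi_\phi)-J_\phi(\beta)\big]\le(2+195\,nB)\,\Xi+\frac3T.$$

Substituting $B=n\log(CT)$ and $L\lesssim\log(nCT)$ completes the proof. ∎

### A.4 Proof of Theorem 1 and its corollaries

By Proposition 1(i), running $p_t$ is the same as drawing a noise sequence $v^t$ and running $K_{v^t}$. Every adversary is therefore a mixture of rules that map past trajectories to noise sequences.

Consider the zero-sum game in which the learner picks a deterministic strategy for all $T$ episodes. The opponent picks $\omega$, a comparator $\pi^*\in\Pi$ and such a rule. The payoff is the expected regret against $\pi^*$. This game is finite. By the minimax theorem, it suffices to bound the regret of a learner that knows the opponent's mixed strategy.

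Fix such a prior, and let $\phi=(\omega,\pi^*)$. Before episode $t$, condition on the past trajectories. Let $\mu$ be the posterior of $\phi$, restricted to its support. Let $M_\phi=(\omega,\nu_\phi)$, where $\nu_\phi$ is the conditional law of $v^t$ given $\phi$ and the past. Put $\pi_\phi=\pi^*$, and play the policy $\beta$ of Proposition 2.

Given $\phi$ and the past, the new trajectory has law $P_\phi$. The conditional expected regret of the episode is thus the left side of Proposition 2. The quantity $I$ of this episode satisfies

$$I_t=2\,\mathbb E\big\|\sqrt{P_\phi}-\mathbb E\sqrt{P_{\phi'}}\big\|_2^2\le2\,\mathbb E\,\mathsf H^2(P_\phi,\bar P)\le2\,\mathbb E\,\mathsf{KL}(P_\phi\|\bar P).$$

The last expectation is the conditional mutual information between $\phi$ and the new trajectory. By the chain rule, $\sum_t\mathbb E\,I_t\le2\log(|\Omega||\Pi|)$. The Cauchy–Schwarz inequality then gives

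$$\sum_t\mathbb E\sqrt{I_t}\le\sqrt{2T\log(|\Omega||\Pi|)}.$$

Summing Proposition 2 over the episodes proves the theorem. ∎

*Proof of Corollary 1.* Output one of $\beta_1,\dots,\beta_T$ uniformly at random. Its expected suboptimality is $\mathrm{Reg}_T/T$. ∎

*Proof of Corollary 2.* Let the opponent's rule output pairs $(p_t,\tilde p_t)$. The learner still has finitely many pure strategies and the payoffs are bounded, so the minimax theorem reduces the problem to finitely supported priors.

Let $M_\phi$ be the world obtained by averaging $\tilde p_t$ given $\phi$ and the past, and apply Proposition 2. By convexity of $\mathsf H^2$, under every policy the true trajectory law given $\phi$ is within Hellinger distance $\delta$ of its law in $M_\phi$. Each expected return thus changes by at most $\delta$. By the triangle inequality, $\sqrt{I_t}$ exceeds its value for the true laws by at most $2\delta$. The chain rule applies to the true laws as before. ∎

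### A.5 Proof of Proposition 3

We use the lower bound of Auer et al. (2002). For $T'\ge C\ge2$, there is an $\varepsilon$ with the following property. If one uniformly random arm among $C$ pays $\mathrm{Bernoulli}(\frac12+\varepsilon)$ and the others pay $\mathrm{Bernoulli}(\frac12)$, every algorithm has expected regret $\gtrsim\sqrt{CT'}$ against that arm in $T'$ rounds.

Take $T'=T/m$, $|A|=C$, $X_1=\{1,\dots,m\}$ and $X_2=\{0,1\}$, with reward $x_2$. Index both $\Omega$ and $\Pi$ by the maps $X_1\to A$. At the first step, $q_\omega$ copies the factual next state. At the second, it ignores the factual and draws $x_2\sim\mathrm{Bernoulli}(\frac12+\varepsilon\mathbf 1\{a=\omega(x_1)\})$. Every MDP on which $q_\omega$ is exact has an action-independent first step, and hence coverability $C$.

Let $\omega$ be uniform, and let the adversary cycle through $X_1$. The learner faces $m$ independent bandits for $T/m$ rounds each, so its regret is $\gtrsim\sqrt{CmT}$. Finally, $m=\log(|\Omega||\Pi|)/(2\log C)$. ∎

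### A.6 Proof of Proposition 4

Fix a 5-cycle $\gamma\in S_5$. Barrington's (1989) theorem, applied to the AND of $m$ bits, provides indices $i(0),\dots,i(n-1)\in\{1,\dots,m\}$ and permutations $\alpha_j^0,\alpha_j^1\in S_5$, where $n=m^2$. For every $b\in\{0,1\}^m$, the product

$$\alpha_0^{b_{i(0)}}\cdots\alpha_{n-1}^{b_{i(n-1)}}$$

equals $\gamma$ if all bits of $b$ are one, and equals the identity otherwise.

Let $A=\{0,1\}$, let each layer after the first be a copy of $S_5$, and let $x_0$ be the identity. For $\omega\in\{0,1\}^m$, define the mechanism

$$x_{j+1}=v_j\;x_j\;\alpha_j^{\mathbf 1\{a_j=\omega_{i(j)}\}},\qquad v_j\in S_5.$$

It is bijective in $v_j$, so it defines a CWM, and $C\le2\cdot120$. The only reward is $\mathbf 1\{x_n=\gamma\}$. For $y\in\{0,1\}^m$, let the policy $\pi_y$ play $a_j=y_{i(j)}$, and let $\Pi$ consist of these policies.

In each episode, draw $v_0,\dots,v_{n-2}$ independently and uniformly, and choose $v_{n-1}$ so that $v_{n-1}\cdots v_0$ is the identity. Under $\pi_y$, the states $x_1,\dots,x_{n-1}$ are then independent and uniform. The last state is the product of the permutations $\alpha_j$ that were used. It is $\gamma$ if $y=\omega$ and the identity otherwise.

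An episode under $\pi_y$ thus reveals only whether $y=\omega$. For uniform $\omega$, the learner plays $\pi_\omega$ within its first $t$ episodes with probability at most $t/2^m$. Since $\pi_\omega$ always earns one and the other members earn zero, each of the first $\min\{T,2^{m-1}\}$ episodes has expected regret at least $1/2$. ∎
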